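# POINTWISE AND EVERYWHERE OPTIMALITY IN DISCRETE-TIME STOCHASTIC CONTROL WITH PARTIALLY ORDERED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Borel control model with real lower semianalytic costs, optimal policies for the separate initial states can be merged into one universally measurable policy. We prove that this remains true when the lower semianalytic cost takes values in a Borel space with an arbitrary Borel preorder. Overtaking and Blackwell optimality with bounded one-stage costs are special cases. For monotone recursive costs over a finite horizon, the dynamic programming algorithm yields an optimal nonrandomized Markov policy whenever its minima exist. These results rest on a selection theorem for least elements, which we derive from Borel determinacy. For total preorders, Selivanovskij's limit σ-algebra is exactly what the selection theorem requires. For overtaking or Blackwell optimality among nonrandomized policies, limit measurable policies can fail where universally measurable ones succeed. The selection theorem cannot be proved in Zermelo set theory with choice.

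**1. Introduction.** Let a system evolve according to

$$(1)\qquad x_{k+1}=f(x_k,u_k,w_k),\qquad k=0,1,\dots,$$

where $u_k$ is a control and $w_k$ a random disturbance, and let $J_\pi(x)$ be the cost of a policy $\pi$ from the initial state $x$. Suppose that every initial state has an optimal policy of its own. Is there one measurable policy that is optimal at all of them?

When $J_\pi(x)$ is a number, the answer depends on what is meant by measurable. The Borel policies of Blackwell [2] and Strauch [24] give only $p$-optimality, that is, optimality outside a null set of a prescribed initial distribution $p$. Feinberg [6] developed that theory for arbitrary numerical criteria. Building on [3] and [4], Shreve and Bertsekas [20] proved an exact selection theorem for lower semianalytic functions. They used it to obtain universally measurable policies that are optimal everywhere over a finite horizon. Yu [26] extended this conclusion to lower semianalytic numerical functions of the law of the trajectory.

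Several standard criteria are not numerical. In undiscounted problems the cost is the whole sequence of expected one-stage costs, and $\pi$ is overtaking optimal at $x$ if, for every policy $\pi'$,

$$(2)\qquad E^{\pi}_x\sum_{k<n}g(x_k,u_k)\le E^{\pi'}_x\sum_{k<n}g(x_k,u_k)\quad\text{for all sufficiently large } n.$$

Blackwell optimality has the same form, with discount factors near 1 in place of long horizons [11], [18]. Such criteria order the policies only partially, and there is no optimal cost function to be computed first and attained afterward. The definition shows only that the optimal pairs (state, law of the trajectory) are the points of an analytic set that satisfy a coanalytic condition. In general, the usual axioms of set theory (ZFC) do not make the projection of such a set measurable.

Earlier work on measurable choice under preference relations has centered on total preorders. Wesley [25] used forcing to study Borel families of preferences. Mauldin [17] and Jackson and Mauldin [12] represented closed total preorders by measurable utilities. Harrington, Marker and Shelah [10] embedded every Borel total preorder in a lexicographic order; see also [14]. We know of no earlier exact selection theorem for arbitrary Borel preorders.

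Our first aim is to answer the opening question affirmatively, in ZFC, for every Borel preorder and every lower semianalytic cost. Thus $p$-optimality can be replaced by everywhere optimality without any numerical representation, continuity or compactness. We do not assert that an optimal policy exists at any given state, and over an infinite horizon our policy may depend on the history.

The proof turns optimality into a game, in which one player proposes a decision and the other a competitor. A winning strategy need not exhibit an optimal decision, since it might merely imitate the competitor. We therefore let the second player encode the competitor so deeply that imitation is impossible. The encoding uses Steel's tagged trees [22]. These were combined with determinacy by Harrington [9], and applied to Borel sets of bounded class by Stern [23].

Our second aim is to show that this apparatus is needed. Shreve and Bertsekas close [20] by observing that their results hold with the limit σ-algebra in place of the universal one. We show that the limit σ-algebra is exactly the right one for total preorders, and that it is too small for criterion (2). We also show, by adapting a method of Friedman [8], that the selection theorem is unprovable without the axiom of replacement.

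Section 2 describes the models, and § 3 states the selection theorem and derives the control results. The selection theorem is proved in § 4, with the encoding supplied by Appendix A. Section 5 treats limit measurability, and § 6 the set theoretic strength of the theorem.

**2. Problem formulation.** We use the terminology of [20] and the standard facts about Borel spaces in [1] and [15]. We write $\omega$ for the nonnegative integers, $\mathcal N=\omega^\omega$, $Q$ for the set of finite sequences of nonnegative integers, and $Q^+$ for the nonempty ones. The sequence $s$ followed by $i$ is $si$. The space of probability measures on $X$ is $P(X)$, and $E_x$ is the section at $x$ of a set $E\subset X\times Y$.

The Jankov–von Neumann lemma says that an analytic $E\subset X\times Y$ contains the graph of an analytically measurable function on $\operatorname{proj}_X E$. The *limit σ-algebra* is the smallest σ-algebra that contains the Borel sets and is closed under the Souslin operation. It lies between the analytic and the universal σ-algebras, and limit measurable functions are closed under composition [1, Appendix B], [19].

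A *Borel preorder* on a Borel space $V$ is a reflexive and transitive relation $\preceq$ that is a Borel subset of $V\times V$. It is *total* if any two points are comparable. A point $v\in A$ is a *least element* of $A$ if $v\preceq v'$ for all $v'\in A$. A function $c$ from an analytic set $D$ to $V$ is *lower semianalytic* if

$$\{(z,v): z\in D,\ c(z)\preceq v\}$$

is analytic. For $V=[-\infty,+\infty]$ this is the usual notion. Every Borel function is lower semianalytic.

The model has the following elements:

- $S,C,W$: *State, control and disturbance spaces.* Nonempty Borel spaces.
- $p(dw|x,u)$: *Disturbance kernel.* A Borel stochastic kernel on $W$ given $S\times C$.
- $f$: *System function.* A Borel map from $S\times C\times W$ to $S$.
- $\Gamma$: *Constraint set.* An analytic subset of $S\times C$ with nonempty sections $\Gamma_x$.
- $(V,\preceq)$: *Cost space.* A Borel space with a Borel preorder.

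Costs will be assigned in two ways.

*General model.* A policy is a sequence of universally measurable stochastic kernels that choose $u_k\in\Gamma_{x_k}$ given $(x_0,u_0,\dots,x_k)$. We fix $\Pi$ to be either the class of all policies or the class of nonrandomized policies. Let $P^\pi_x$ be the law of the trajectory on $\Omega=(S\times C)^\omega$. A lower semianalytic $\Lambda:P(\Omega)\to V$ is given, and

$$J_\pi(x)=\Lambda(P_x^\pi).$$

Finite horizons are included. A policy $\pi\in\Pi$ is *optimal at* $x$ if $J_\pi(x)\preceq J_{\pi'}(x)$ for every $\pi'\in\Pi$. We use two results of Yu [26, Lemma 3.1 and Prop. 3.1], valid for both choices of $\Pi$.

(F1) The set $\Delta=\{(x,P_x^\pi):x\in S,\ \pi\in\Pi\}$ is analytic.

(F2) If $\zeta:S\to P(\Omega)$ is universally measurable with graph in $\Delta$, then some $\pi\in\Pi$ satisfies $P^\pi_x=\zeta(x)$ for all $x$.

*Recursive model.* Let $M$ be the set of universally measurable $\mu:S\to C$ with graph in $\Gamma$. We are given a horizon $N$, a terminal cost $J_0:S\to V$, and a map $H:S\times C\times P(W\times V)\to V$. Both $J_0$ and $H$ are universally measurable and lower semianalytic. We assume monotonicity: if $\rho,\rho'$ are the laws of $(w,v)$, $(w,v')$ for random elements with $v\preceq v'$ almost surely, then

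$$(3)\qquad H(x,u,\rho)\preceq H(x,u,\rho').$$

For universally measurable $J:S\to V$, let $\rho_J(x,u)$ be the law of $(w,J[f(x,u,w)])$ under $p(dw|x,u)$, and put

$$h(x,u,J)=H(x,u,\rho_J(x,u)),\qquad T_\mu(J)(x)=h(x,\mu(x),J).$$

The function $T_\mu(J)$ is universally measurable for $\mu\in M$ by [1, Props. 7.44 and 7.46]. A policy $(\mu_0,\dots,\mu_{N-1})\in M^N$ is *uniformly $N$-stage optimal* if, for each $k\le N$ and each $x$, the cost $(T_{\mu_{N-k}}\cdots T_{\mu_{N-1}})(J_0)(x)$ is least among the costs at $x$ of all policies in $M^k$.

The universally measurable model of [20] is the case $V=[-\infty,+\infty]$, $J_0=0$, $H(x,u,\rho)=\int[g(x,u,w)+v]\,d\rho$.

**3. Main results.** Everything in this section follows from one theorem, whose proof is deferred to § 4.

**SELECTION THEOREM.** *Let $X$ and $V$ be Borel spaces, $\preceq$ a Borel preorder on $V$, and $E\subset X\times V$ an analytic set. Then*

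$$I=\{x: E_x\text{ has a least element}\}$$

*is universally measurable, and there is a universally measurable $\varphi:I\to V$ such that $\varphi(x)$ is a least element of $E_x$ for every $x\in I$.*

The preorder may also depend on $x$ in a Borel way: replace $V$ by $X\times V$ and compare only pairs with the same first coordinate. The following form extends the exact selection theorem of [20].

**LEMMA 1.** *Let $X,Y$ be Borel spaces, $D\subset X\times Y$ analytic, and $c:D\to V$ lower semianalytic. The set of $x$ for which $\{c(x,y):y\in D_x\}$ has a least element is universally measurable. On this set some universally measurable function selects a $y\in D_x$ attaining a least element.*

*Proof.* Order $Y\times V$ by the second coordinate, and let

$$E=\{(x,(y,v)):(x,y)\in D,\ c(x,y)\preceq v\}.$$

If $y$ attains a least element, then $(y,c(x,y))$ is least in $E_x$. If $(y,v)$ is least in $E_x$, then $c(x,y)\preceq v\preceq c(x,y')$ for all $y'\in D_x$. Apply the Selection Theorem. Q.E.D.

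Call a sequence $\{\pi_n\}\subset\Pi$ *minimizing at* $x$ if for every $\pi\in\Pi$ there is an $n$ with $J_{\pi_n}(x)\preceq J_\pi(x)$. This notion takes the place of $\varepsilon$-optimality.

**PROPOSITION 1.** *Consider the general model.*

(a) *The set of states at which an optimal policy exists is universally measurable, and one policy in $\Pi$ is optimal at all of them.*

(b) *The set of states at which a minimizing sequence exists is universally measurable, and one sequence in $\Pi$ is minimizing at all of them.*

*Proof.* (a) By (F1), Lemma 1 applies to $D=\Delta$ and $c(x,P)=\Lambda(P)$. Extend the selector to $S$ by the Jankov–von Neumann lemma, and use (F2).

(b) Let $E$ consist of the pairs $(x,(P_n,v_n)_{n\in\omega})$ such that $(x,P_n)\in\Delta$ and $\Lambda(P_n)\preceq v_n$ for all $n$. Say that $(P_n,v_n)_n$ precedes $(P'_n,v'_n)_n$ if for each $m$ there is an $n$ with $v_n\preceq v'_m$. This is a Borel preorder.

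A minimizing sequence, with $v_n=\Lambda(P_n)$, gives a least element of $E_x$. Conversely, comparison with constant sequences shows that the laws in a least element are those of a minimizing sequence. Apply the Selection Theorem, and treat each coordinate as in (a). Q.E.D.

In particular, if for each $p\in P(S)$ some policy is optimal at $p$-almost every state, then some policy is optimal everywhere.

Now let $g:S\times C\to[-b,b]$ be lower semianalytic, and take

$$V=[-b,b]^\omega,\qquad \Lambda(P)=\Big(\int g(x_k,u_k)\,dP\Big)_{k\in\omega}.$$

For $c,c'\in V$ put $d_n=\sum_{k<n}(c_k-c'_k)$ and $D(\alpha)=\sum_k\alpha^k(c_k-c_k')$. Each of the following conditions defines a relation $c\preceq c'$:

1. *Overtaking:* $d_n\le0$ for all large $n$.
2. *Catching up:* $\limsup_n d_n\le 0$.
3. *Blackwell:* $D(\alpha)\le0$ for all $\alpha<1$ sufficiently near 1.
4. *Average overtaking:* $\limsup_n (d_1+\dots+d_n)/n\le0$.
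5. *$m$-discount,* for a fixed integer $m$: $\limsup_{\alpha\uparrow1}(1-\alpha)^{-m}D(\alpha)\le0$.

The thresholds in criteria 1 and 3 may depend on the pair being compared.

**COROLLARY 1.1.** *The conclusions of Proposition 1 hold for criteria 1–5 with any bounded lower semianalytic $g$.*

*Proof.* Each relation is reflexive and transitive. It is Borel, because $D$ is continuous and $\alpha$ may be restricted to rational values. It also holds whenever $c\le c'$ coordinatewise. Hence $\Lambda(P)\preceq v$ if and only if some $c\in V$ satisfies $\Lambda(P)\le c$ coordinatewise and $c\preceq v$. Each coordinate of $\Lambda$ is lower semianalytic [1, Prop. 7.48], so this condition is analytic. Q.E.D.

The next result extends [20, Cor. 5.2(c)] to preordered costs.

**PROPOSITION 2.** *Consider the recursive model.*

(a) *Let $J:S\to V$ be universally measurable and lower semianalytic. The set of $x$ for which*

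$$(4)\qquad \{h(x,u,J):u\in\Gamma_x\}$$

*has a least element is universally measurable, and some $\mu\in M$ attains a least element at every such $x$. If this set is $S$, then $T_\mu(J)$ is universally measurable and lower semianalytic.*

(b) *For $k=1,\dots,N$, obtain $\mu_{N-k}$ by applying (a) to $J_{k-1}$, and put $J_k=T_{\mu_{N-k}}(J_{k-1})$. If at each step (4) has a least element for every $x$, then $(\mu_0,\dots,\mu_{N-1})$ is uniformly $N$-stage optimal.*

*Proof.* (a) We claim that $h(x,u,J)\preceq v$ if and only if some $\rho\in P(W\times V)$ has first marginal $p(dw|x,u)$ and satisfies

$$(5)\qquad \rho\{(w,v'):J[f(x,u,w)]\preceq v'\}=1,\qquad H(x,u,\rho)\preceq v.$$

For necessity, take $\rho=\rho_J(x,u)$. For sufficiency, (3) gives $h(x,u,J)\preceq H(x,u,\rho)$.

The set inside the braces in (5) is a section of an analytic set. By [15, 29.26], condition (5) is analytic in $(x,u,\rho,v)$. Thus $h(\cdot,\cdot,J)$ is lower semianalytic. Lemma 1 and the Jankov–von Neumann lemma give $\mu$. If a least element exists everywhere, then $T_\mu(J)(x)\preceq v$ exactly when $h(x,u,J)\preceq v$ for some $u\in\Gamma_x$, and this is an analytic condition.

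(b) Suppose $J_{k-1}\preceq J'$ pointwise, where $J'$ is the cost of a policy in $M^{k-1}$. For $\mu\in M$, the choice of $\mu_{N-k}$ and (3) give

$$J_k(x)\preceq h(x,\mu(x),J_{k-1})\preceq T_\mu(J')(x).$$

The assertion follows by induction. Q.E.D.

**4. The selection of least elements.** We may assume that $E$ is nonempty and, after a Borel embedding, that $X=2^\omega$. Choose a continuous map $y\mapsto(\xi(y),\nu(y))$ from $\mathcal N$ onto $E$. Define a Borel preorder on $\mathcal N$ by

$$y\sqsubseteq y'\iff \xi(y)=\xi(y')\ \text{ and }\ \nu(y)\preceq\nu(y'),$$

and let

$$O=\{y: y\sqsubseteq y'\text{ for all }y'\text{ with }\xi(y')=\xi(y)\}.$$

Then $O$ is coanalytic and $I=\xi(O)$. For $y\in O$, the point $\nu(y)$ is least in $E_{\xi(y)}$.

Fix a countable ordinal $\beta\ge1$ such that $\sqsubseteq$ belongs to the Borel class $\mathbf\Pi^0_\beta$. Let $Z=2^{Q^+}$, identified with $2^\omega$. Appendix A constructs a Borel map $F:Z\to\mathcal N$ and, for each $a\in\mathcal N$, a nonempty Polish space $Y_a$ and a continuous map $e_a:Y_a\to Z$, with the following properties.

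(A1) $F(e_a(t))=a$ for a comeager set of $t\in Y_a$.

(A2) If $B\subset Z$ is $\mathbf\Pi^0_\beta$ and $e_a^{-1}(B)$ is comeager for one $a$, then it is comeager for every $a$.

Thus a generic point of $Y_a$ encodes $a$, but no set of class $\mathbf\Pi^0_\beta$ can detect which $a$ is encoded. Write $Y$ and $e$ for $Y_a$ and $e_a$ when $a$ is the zero sequence.

For $x\in X$ define a game $G(x)$. The Selector and the Challenger move alternately, producing the coordinates of $y\in\mathcal N$ and $z\in Z$, respectively. The Selector wins if

$$(6)\qquad \xi(y)=x,\quad\text{and}\quad \xi(F(z))=x\ \text{ implies }\ y\sqsubseteq F(z).$$

This condition is Borel in $(x,y,z)$. A strategy $\sigma$ for the Selector determines a continuous map $z\mapsto\sigma(z)=y$. Put

$$R(\sigma)=\big\{t\in Y:\ \{t'\in Y:\sigma(e(t))\sqsubseteq\sigma(e(t'))\}\text{ is comeager}\big\}.$$

The set $\{(\sigma,t):t\in R(\sigma)\}$ is Borel by the Montgomery–Novikov theorem [15, 16.1].

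**LEMMA 2.** (a) *If $x\in I$, the Selector has a winning strategy in $G(x)$.*

(b) *If $\sigma$ is a winning strategy for the Selector in $G(x)$, then $R(\sigma)\neq\emptyset$, and $\sigma(e(t))\in O\cap\xi^{-1}(x)$ for every $t\in R(\sigma)$.*

*Proof.* (a) The Selector plays a fixed point of $O\cap\xi^{-1}(x)$.

(b) Write $s(t)=\sigma(e(t))$. By (6), $\xi(s(t))=x$ for all $t$. Let $\xi(y')=x$. The set $B=\{z:\sigma(z)\sqsubseteq y'\}$ is $\mathbf\Pi^0_\beta$ because $\sigma$ is continuous, and it contains $F^{-1}(y')$ by (6). By (A1), $e_{y'}^{-1}(B)$ is comeager. By (A2), so is $e^{-1}(B)$. We have shown that

$$(7)\qquad \{t:s(t)\sqsubseteq y'\}\ \text{ is comeager whenever }\ \xi(y')=x.$$

Taking $y'=s(t')$ in (7), we see that the Borel set $\{(t,t'):s(t)\sqsubseteq s(t')\}$ has a comeager section for each fixed $t'$. By the Kuratowski–Ulam theorem [15, 8.41], $R(\sigma)$ is comeager.

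Finally, let $t\in R(\sigma)$ and $\xi(y')=x$. By (7) and the definition of $R(\sigma)$, two comeager sets meet in a point $t'$ with

$$s(t)\sqsubseteq s(t')\sqsubseteq y'.$$

Transitivity gives $s(t)\sqsubseteq y'$. Hence $s(t)\in O$. Q.E.D.

The gain is that failure of optimality now also has a certificate. By Martin's theorem [16] that Borel games are determined, $x\notin I$ exactly when the Challenger has a winning strategy. The next lemma exploits this by the random real argument of Solovay [21] and of Fenstad and Normann [7].

**LEMMA 3.** *For each $p\in P(X)$ there are Borel maps $h_0,h_1,\dots$ such that, for $p$-almost every $x$, some $h_n(x)$ is a winning strategy in $G(x)$ for one of the players.*

*Proof.* The argument applies to any family of games whose payoff set is Borel in the parameter and the play jointly. By Martin's theorem, the atoms of $p$ can be handled by constant maps. By the isomorphism theorem for measures [15, 17.41], we may then suppose that $p$ is the coin-tossing measure.

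By reflection, choose a countable transitive model $\mathfrak M$ of a finite part of ZFC that contains a Borel code for the payoff set. Take this finite part large enough that random extensions of $\mathfrak M$ satisfy the axioms needed for Martin's theorem and for the absoluteness of $\Pi^1_1$ statements.

We use two standard facts [21], [13, Chaps. 25 and 26]. Almost every $x$ is random over $\mathfrak M$. For such $x$, every real in $\mathfrak M[x]$ is the value at $x$ of a Borel function coded in $\mathfrak M$. Let $h_0,h_1,\dots$ enumerate these functions.

For random $x$, Martin's theorem holds in $\mathfrak M[x]$. So $\mathfrak M[x]$ contains a strategy that it regards as winning for one player in $G(x)$. The statement that a given strategy wins is $\Pi^1_1$ in that strategy, $x$, and the code. It is therefore true. Q.E.D.

*Proof of the Selection Theorem.* Fix $p\in P(X)$ and take $h_n$ from Lemma 3. The set of $x$ for which $h_n(x)$ is a winning strategy for the Selector is coanalytic. Let $K_n$ be a Borel subset of it with the same measure. For $x\in I$ the Challenger has no winning strategy, by Lemma 2(a). Hence $I\setminus\bigcup_nK_n$ is $p$-null. The set

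$$A_p=\{\sigma(e(t)): n\in\omega,\ x\in K_n,\ \sigma=h_n(x),\ t\in R(\sigma)\}$$

is analytic. By Lemma 2(b),

$$(8)\qquad A_p\subset O,\qquad I\setminus\xi(A_p)\text{ is }p\text{-null}.$$

It remains to construct a selector that does not depend on $p$. By the boundedness theorem [15, 31.2], $O$ is an increasing union of Borel sets $O_\alpha$, $\alpha<\omega_1$, and every analytic subset of $O$ lies in one of them. Put $I_\alpha=\xi(O_\alpha)$. Choose analytically measurable $\psi_\alpha:I_\alpha\to O_\alpha$ with $\xi(\psi_\alpha(x))=x$. For $x\in I$ define

$$\varphi(x)=\nu(\psi_\alpha(x)),\quad\text{where }\alpha\text{ is least with }x\in I_\alpha.$$

Then $\varphi(x)$ is least in $E_x$.

Given $p$, choose $\alpha$ with $A_p\subset O_\alpha$. By (8), $I\setminus I_\alpha$ is $p$-null. On the analytic set $I_\alpha$, the function $\varphi$ is assembled from countably many analytically measurable functions on analytically measurable pieces. Thus $I$ and $\varphi$ are measurable for the completion of every $p$. Q.E.D.

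**5. Models with limit measurable policies.** We first construct a family of minimization problems that evaluates all limit measurable sets.

A *tree* is a subset of $Q$, possibly empty, that is closed under initial segments. Let $X_0\subset 2^Q\times2^Q$ be the compact set of pairs $x=(\tau,\ell)$, where $\tau$ is a tree and $\ell\in2^Q$. Enumerate $Q^+$ as $s_0,s_1,\dots$. Let $A^*$ be the analytic set of $b\in2^\omega$ for which some $y\in\mathcal N$ has the property that $b(i)=1$ whenever $s_i$ is an initial segment of $y$. For sets $B_i$, the condition $(\chi_{B_i})_i\in A^*$ expresses the Souslin operation.

When $\tau$ is well founded, define $m_x\in2^Q$ recursively by

$$m_x(s)=\ell(s)\quad(s\notin\tau),\qquad m_x(s)=0\iff(m_x(si))_i\in A^*\quad(s\in\tau).$$

**LEMMA 4.** (a) *Let $\Xi$ be a countable set, $X'\subset2^\Xi$ closed, and $B\subset X'$ limit measurable. There are a well-founded tree $\tau$ and a map $j:Q\to\Xi$ with $\chi_B(y)=m_{(\tau,y\circ j)}(\emptyset)$ for all $y\in X'$.*

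(b) *For each limit measurable $B\subset X_0$ there is an $x=(\tau,\ell)$, with $\tau$ well founded, such that $m_x(\emptyset)\ne\chi_B(x)$.*

*Proof.* (a) The sets with such a representation include the coordinate sets $\{y:y(i)=1\}$, for which $\tau$ is empty. Given representations of $B_0,B_1,\dots$, graft them below a new root. This represents the complement of the result of the Souslin operation on the $B_i$. When all the $B_i$ are equal, it represents their complement. The class is therefore closed under complements and the Souslin operation, hence under countable unions. So it contains the limit σ-algebra.

(b) Apply (a) to $X_0\setminus B$, obtaining $\tau$ and $j$. The map $\ell\mapsto(\tau,\ell)\circ j$ is monotone on the complete lattice $2^Q$, so it has a fixed point $\ell$. For $x=(\tau,\ell)$ we have $x\circ j=\ell$. Consequently $m_x(\emptyset)=\chi_{X_0\setminus B}(x)$. Q.E.D.

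For any $x=(\tau,\ell)\in X_0$, let $K_x$ be the set of $a\in2^Q$ such that

$$a(s)=\ell(s)\quad(s\notin\tau),\qquad a(s)=0\ \Longrightarrow\ (a(si))_i\in A^*\quad(s\in\tau).$$

This set is nonempty, and the relation $a\in K_x$ is analytic.

Let $\lhd$ be the Kleene–Brouwer order of $Q$. Thus $s\lhd s'$ if $s$ properly extends $s'$, or is smaller at their first disagreement. It is a linear order, and it well-orders every well-founded tree [15, 2.12].

Suppose $\tau$ is well founded. Then $m_x\in K_x$. Any other $a\in K_x$ has a $\lhd$-first disagreement $s$ with $m_x$, and $s\in\tau$. Since $a$ and $m_x$ agree at every $si$, the value $a(s)=0$ would imply $m_x(s)=0$. Hence

$$(9)\qquad m_x(s)=0<1=a(s)\quad\text{at the }\lhd\text{-first disagreement}.$$

**PROPOSITION 3.** (a) *If $\preceq$ is total, then in the Selection Theorem $I$ is limit measurable and $\varphi$ can be chosen limit measurable.*

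(b) *For each limit measurable $B\subset2^\omega$ there is an instance with $X=I=2^\omega$ and $\preceq$ total, in which $\varphi$ is unique and $B$ is the inverse image under $\varphi$ of a Borel set.*

*Proof.* (a) By [10] (see also [14, Thm. 3]), there are a countable ordinal $\eta$ and a Borel $\theta:V\to2^\eta$ such that $v\preceq v'$ if and only if $\theta(v)\le\theta(v')$ lexicographically.

Define $r(x)\in2^\eta$ by recursion. Put $r(x)(\gamma)=0$ if and only if some $v\in E_x$ has $\theta(v)$ equal to $r(x)$ below $\gamma$ and $\theta(v)(\gamma)=0$. This is an analytic condition on $x$ and the earlier coordinates of $r(x)$. By induction, $r$ is limit measurable.

If $v\in E_x$ and $\theta(v)$ first differs from $r(x)$ at $\gamma$, then $r(x)(\gamma)=0$, and a witness to this is strictly better than $v$. It follows that $v\in E_x$ is least exactly when $\theta(v)=r(x)$.

Let $A=\{(x,\theta(v)):(x,v)\in E\}$. Choose an analytically measurable $\psi$ on $A$ with $\psi(x,r)\in E_x$ and $\theta(\psi(x,r))=r$. Then $I=\{x:(x,r(x))\in A\}$, and $\varphi(x)=\psi(x,r(x))$ has the required properties.

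(b) Take $\tau,j$ from Lemma 4(a). Order $V=2^Q$ by comparing restrictions to $\tau$ lexicographically along $\lhd$, and put $E_y=K_{(\tau,y\circ j)}$. By (9), $\varphi(y)=m_{(\tau,y\circ j)}$. Thus $B=\{y:\varphi(y)(\emptyset)=1\}$. Q.E.D.

For the classical partial orders the limit σ-algebra is no longer enough.

**PROPOSITION 4.** *There is a deterministic model with Borel $g$, $|g|\le1$, having the following property. Let $\Pi$ be the nonrandomized policies, and use the overtaking, catching-up or Blackwell criterion. Then some universally measurable policy is optimal at every state, but no limit measurable policy is.*

*Proof.* Fix an enumeration of $Q$. For $a\in2^Q$ and $n\ge1$, arrange the first $n$ members of $Q$ in $\lhd$-increasing order. Read the corresponding values of $a$ as a binary integer $\Phi_n(a)<2^n$, most significant digit first.

Enumerate the pairs $(n,i)$ with $1\le i<2^n$ as $(n_k,i_k)$, $k\ge1$. Put $b_k(a)=1$ if $i_k\le\Phi_{n_k}(a)$, and $b_k(a)=0$ otherwise.

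Let $\tau$ be well founded and $a\in K_x\setminus\{m_x\}$. By (9), $\Phi_n(a)>\Phi_n(m_x)$ for all large $n$. Therefore

$$(10)\qquad b_k(m_x)-b_k(a)\ \text{ is }\le0\text{ for all large }k,\text{ and equals }-1\text{ infinitely often}.$$

Let $S=X_0\cup(2^Q\times\{1,2,\dots\})\cup\{\partial\}$ and $C=2^Q\cup\{*\}$. The motion and costs are as follows.

- At $x=(\tau,\ell)\in X_0$, each $a\in K_x$ is admissible. It costs $b_1(a)$ and leads to $(a,1)$.
- If $\tau$ is not well founded, $*$ is also admissible at $x$. It costs $-1$ and leads to $\partial$.
- At $(a,k)$ the only control is $*$. It costs $b_{k+1}(a)-b_k(a)$ and leads to $(a,k+1)$.
- At $\partial$ the only control is $*$, and the system stays there at no cost.

The constraint set is analytic. From $x\in X_0$ only the first control matters. The cost of the first $k$ stages is $b_k(a)$ if that control is $a$, and $-1$ if it is $*$. Recall that

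$$D(\alpha)=(1-\alpha)\sum_{k\ge1}\alpha^{k-1}d_k.$$

If $\tau$ is not well founded, $*$ is optimal under all three criteria. If $\tau$ is well founded, (10) shows that $m_x$ is strictly better than every other control under all three. For the Blackwell criterion this is because the differences in (10) sum to $-\infty$. Thus every state has an optimal policy, and Corollary 1.1 provides one that is optimal everywhere.

If such a policy had a limit measurable first control function $\mu_0$, then

$$B=\{x\in X_0:\mu_0(x)\in2^Q,\ \mu_0(x)(\emptyset)=1\}$$

would contradict Lemma 4(b). Q.E.D.

*Remark.* The constraint set in this example can be made Borel. Write $\Gamma$ as the projection of a Borel set and include the extra coordinate in the control. A limit measurable optimal policy for the new model would project to one for the old.

**6. The set theoretic strength of the Selection Theorem.** Zermelo set theory with choice, denoted ZC, is ZFC without the axiom of replacement. Ordinary measure theory on Borel spaces can be developed in it, and the Selection Theorem can be stated in it. Friedman [8] showed that Borel determinacy is not provable in ZC. His method of comparing a well-founded model with an ill-founded one can be arranged to give a transitive relation, with the following consequence.

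**PROPOSITION 5.** *There is a transitive model of ZC in which the Selection Theorem is false.*

*Proof.* We use the constructible hierarchy $L_\eta$ and its canonical ordering $<_L$, with their standard definability and absoluteness properties at limit levels [5, Chap. II].

Call a set *small* if its rank is less than $\omega+\omega$. Equivalently, finitely many applications of the union operation turn it into a subset of $L_\omega$. Let $\mathfrak M_\eta$ be the set of small members of $L_\eta$. Call $\eta>0$ *inert* if it is a limit of limit ordinals and $\mathfrak M_{\eta+1}=\mathfrak M_\eta$. Inert ordinals exist, since $\mathfrak M_\eta$ is eventually constant. Let $\delta$ be the least one, and put $\mathfrak M=\mathfrak M_\delta$.

*The model.* The set $\mathfrak M$ is transitive, contains $\omega$, is closed under pairs and unions, and is definable over $L_\delta$. Every small subset of $L_\delta$ that is definable over $L_\delta$ with parameters belongs to $\mathfrak M_{\delta+1}=\mathfrak M$. This gives separation and power set in $\mathfrak M$. Applied to restrictions of $<_L$, it gives choice. Hence $\mathfrak M$ satisfies ZC.

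Let $\Theta$ be the set of sentences true in $L_\kappa$ for all limit ordinals $\kappa$ with $\omega+\omega<\kappa<\delta$. It is definable over $L_\delta$, so $\Theta\in\mathfrak M$. One of its sentences says that no ordinal is inert.

*The selection problem.* Let $V$ be the Borel space of pairs $v=(\mathcal A,c)$ such that $\mathcal A$ is a model of $\Theta$ with universe $\omega$ and standard natural numbers, and $c$ represents in $\mathcal A$ a point $x(v)\in2^\omega$. Put $E=\{(x(v),v):v\in V\}$.

We identify the well-founded part of $\mathcal A$ with its transitive collapse. It includes all elements that $\mathcal A$ regards as small. Let $O(v)$ be the set of those elements that are at most $c$ in the canonical ordering of $\mathcal A$, equipped with that ordering. Thus $O(v)$ is a countable linearly ordered set of genuine small sets.

Write $v\prec v'$ if, for some $a\in O(v)$, the following holds:

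(11) The predecessors of $a$ in $O(v)$ form, with the same ordering, an initial segment of $O(v')$. The complement of this segment in $O(v')$ is nonempty and has no first element.

This relation is irreflexive. To prove it transitive, let $a$ witness $v\prec v'$ and $a'$ witness $v'\prec v''$, with sets of predecessors $U$ and $U'$. Both are initial segments of $O(v')$. They are distinct, because the complement of $U'$ has the first element $a'$. If $U'\subsetneq U$, then $a'\in O(v)$, and $a'$ witnesses $v\prec v''$. If $U\subsetneq U'$, then $a$ witnesses $v\prec v''$.

Define $v\preceq v'$ to mean that $v\prec v'$ or that $O(v)=O(v')$ as ordered sets. This is a preorder, and $v\prec v'$ excludes $v'\preceq v$.

Whether two small elements of two models represent the same set is a Borel condition. This follows by induction on the number of unions needed to reach a subset of $L_\omega$. All remaining quantifiers in the definition of $\preceq$ range over $\omega$. So $V$, $E$ and $\preceq$ are Borel. The same construction can be carried out in $\mathfrak M$, where it has the same meaning.

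*The least elements.* Let $x\in2^\omega\cap\mathfrak M$, and let $O_x$ be the set of small $a\le_Lx$, ordered by $<_L$. We claim that for each $v=(\mathcal A,c)\in E_x$, either $O(v)=O_x$, or (11) holds with $O_x$ as the first ordered set and $O(v)$ as the second.

Let $o$ be the supremum of the standard ordinals of $\mathcal A$. Since its natural numbers are standard, $\mathcal A$ computes $L_\gamma$ and its ordering correctly for $\gamma<o$. Moreover, $L_o$ is an initial segment of the ordering of $\mathcal A$. If $x\in L_o$, then $O(v)=O_x$.

Otherwise $\mathfrak M_o$ is a proper initial segment of both $O_x$ and $O(v)$. Its complement in $O_x$ has a first element. Suppose that its complement in $O(v)$ also had a first element $b$. Then $\mathcal A$ places $b$ in $L_{\gamma+1}\setminus L_\gamma$ for a nonstandard $\gamma$. Every small element of its $L_\gamma$ precedes $b$ and so belongs to $L_o$.

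Choose a nonstandard $\gamma'<\gamma$. In $\mathcal A$, write $\gamma'=\eta+\omega i+k$, where $i,k$ are finite and $\eta$ is zero or a limit of limit ordinals. Since $i$ and $k$ are standard, $\eta$ is nonstandard. The levels $L_\eta$ and $L_{\eta+1}$ of $\mathcal A$ both lie between $L_o$ and its $L_\gamma$, so they have the same small elements. Thus $\mathcal A$ regards $\eta$ as inert, contrary to $\Theta$. The claim is proved.

Next, $x\in L_\kappa$ for some limit $\kappa$ with $\omega+\omega<\kappa<\delta$. The elements of $L_\kappa$ definable from $x$ form an elementary submodel. The theory of $(L_\kappa,\in,x)$ is definable over $L_\delta$ and hence belongs to $\mathfrak M$. From it we obtain in $\mathfrak M$ a copy of this submodel with universe $\omega$. The copy is well founded, so it gives a $v\in E_x\cap\mathfrak M$ with $O(v)=O_x$.

Consequently, in $\mathfrak M$ every $E_x$ has a least element, and its least elements are exactly the $v$ with $O(v)=O_x$.

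*The contradiction.* Suppose that $\mathfrak M$ contains a selector $\varphi$ that it regards as universally measurable. Working in $\mathfrak M$, consider

$$\{(x',x)\in2^\omega\times2^\omega: x'\text{ occurs in }O(\varphi(x))\}.$$

This set is measurable for the product of two coin-tossing measures. Its section at each $x$ is countable, so it is null by Fubini's theorem. But it is the relation $x'\le_Lx$. Together with its transpose it covers the square, which is impossible. Q.E.D.

The counterexample is a one-stage recursive model with $\Gamma=E$ and $H(x,u,\rho)=u$. So Proposition 2 is also unprovable in ZC.

*Remark.* If ZFC is consistent, it cannot prove the Selection Theorem with "least" replaced by "undominated". Under the axiom of constructibility there is a nonmeasurable $\mathbf\Delta^1_2$ set [13, Chap. 25]. By Kondô's uniformization theorem [15, 36.14], there is then a nonmeasurable function $\psi:2^\omega\to\mathcal N$ with coanalytic graph.

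On $V=\mathcal N\times(0,1]$, put $(y,r)\preceq(y',r')$ if $y=y'$ and $r\le r'$. The set

$$E=\{(x,(y,r)):r=1\text{ or }y\ne\psi(x)\}$$

is analytic, and $(\psi(x),1)$ is the only undominated point of $E_x$. Thus Pareto optimality differs essentially from the criteria treated in § 3.

**Appendix A: Tagged trees.** We construct the objects used in § 4. The conditions and the retagging argument are a version of Steel's [22], expressed here in terms of Baire category.

Fix a countable ordinal $\beta\ge1$, and let $\lambda$ be the ordinal product $\omega\beta$. Sequences of length one are called *roots*. For $a\in\mathcal N$, let $Y_a$ be the set of maps $t:Q^+\to\lambda+\omega$ satisfying

$$(\mathrm{A}.1)\qquad t(\langle n\rangle)=\lambda+a(n),$$

$$(\mathrm{A}.2)\qquad t(si)<t(s)\ \text{ if }t(s)>0,\qquad t(si)=0\ \text{ if }t(s)=0.$$

This is a closed subset of a countable product of countable discrete spaces, so it is Polish. Define $e_a(t)\in Z$ by $e_a(t)(s)=1$ if and only if $t(s)>0$. The map $e_a$ is continuous.

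An *$a$-condition* is a map $q$ into $\lambda+\omega$ that obeys (A.1) and (A.2) on its domain, this domain being a finite subset of $Q^+$ closed under nonempty initial segments. The set $[q]=\{t\in Y_a:t\supset q\}$ is nonempty, since unassigned nonroots may be given the value 0. These sets form a base for $Y_a$.

Define Borel sets $Z_\gamma(s)\subset Z$ for $\gamma<\lambda+\omega$ by

$$Z_0(s)=Z,\qquad Z_{\gamma+1}(s)=\{z:z(s)=1\}\cap\bigcup_iZ_\gamma(si),$$

taking intersections at limit ordinals. Let $F(z)(n)$ be the least $k$ with $z\notin Z_{\lambda+k+1}(\langle n\rangle)$, or 0 if there is none. Then $F$ is Borel.

**LEMMA A.1.** *Property* (A1) *holds.*

*Proof.* For each $s$ and $\gamma$, the set of $t$ such that $t(s)\le\gamma$, or $t(si)=\gamma$ for some $i$, is open and dense in $Y_a$. Let $t$ belong to all these sets. Induction on $\gamma$ shows that $e_a(t)\in Z_\gamma(s)$ if and only if $t(s)\ge\gamma$. By (A.1), $F(e_a(t))=a$. Q.E.D.

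Let $q$ be an $a$-condition, $r$ a $b$-condition, and $\gamma\le\beta$. Write $q\approx_\gamma r$ if they have the same domain, vanish at the same points, and satisfy

$$\min\{q(s),\omega\gamma\}=\min\{r(s),\omega\gamma\}\quad\text{for all }s\text{ in the domain}.$$

**LEMMA A.2.** *Let $\delta<\gamma\le\beta$ and $q\approx_\gamma r$. For every $b$-condition $r'\supset r$ there is an $a$-condition $q'\supset q$ with $q'\approx_\delta r'$.*

*Proof.* Choose an integer $K$ larger than the length $|s|$ of every $s$ in the domain of $r'$. Keep the values of $q$, and define $q'$ at new roots by (A.1). At the other new points put

$$q'(s)=\min\{r'(s),\ \omega\delta+(K-|s|)\}.$$

Then $q'$ and $r'$ have the same zeros and the same truncations at $\omega\delta$.

We must check (A.2) at a new nonroot $s$ with parent $s^-$. If $r'(s^-)=0$, then $q'$ vanishes at both points. Suppose $r'(s^-)>0$.

If $s^-$ is a new nonroot, both terms of the minimum decrease strictly from $s^-$ to $s$. If $s^-$ is old or is a root, then either

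$$q'(s^-)=r'(s^-)>r'(s)\ge q'(s),$$

or

$$q'(s^-)\ge\omega\gamma\ge\omega\delta+\omega>q'(s).$$

In every case $q'(s)<q'(s^-)$. Q.E.D.

**THEOREM A.1.** *Let $1\le\gamma\le\beta$, let $B\subset Z$ be $\mathbf\Pi^0_\gamma$, and let $q\approx_\gamma r$, where $q$ is an $a$-condition and $r$ a $b$-condition. If $e_a^{-1}(B)$ is comeager in $[q]$, then $e_b^{-1}(B)$ is comeager in $[r]$.*

*Proof.* We use induction on $\gamma$, for all $a$ and $b$ simultaneously. Suppose that $e_b^{-1}(B)$ is not comeager in $[r]$.

If $\gamma=1$, choose $t\in[r]$ with $e_b(t)\notin B$. Since $B$ is closed, there is a condition $r'$ with $r\subset r'\subset t$ such that every $z$ agreeing with $e_b(t)$ on the domain of $r'$ lies outside $B$. Lemma A.2, with $\delta=0$, gives $q'\supset q$ having the same domain and zeros as $r'$. Then $[q']$ misses $e_a^{-1}(B)$, a contradiction.

If $\gamma>1$, write $Z\setminus B=\bigcup_nB_n$, where $B_n$ is $\mathbf\Pi^0_{\delta_n}$ and $1\le\delta_n<\gamma$. Some $e_b^{-1}(B_n)$ is nonmeager in $[r]$. Being Borel, it is comeager in $[r']$ for some $r'\supset r$. Lemma A.2 gives $q'\supset q$ with $q'\approx_{\delta_n}r'$. By the induction hypothesis, with the roles of $a$ and $b$ exchanged, $e_a^{-1}(B_n)$ is comeager in $[q']$. This is again a contradiction. Q.E.D.

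Taking $\gamma=\beta$ and both conditions empty gives property (A2).
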